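# Capacity Functions and Instance Optimal Active Learning without Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the model of active learning of Koltchinskii (2010), in which the learner filters an i.i.d. stream, pays for the examples it accepts and never sees the others. Algorithms must reach accuracy $\delta$ with probability $1-\alpha$ under every distribution. For bounded loss classes of finite pseudo-dimension $V$, we introduce an explicit distribution dependent quantity $\Lambda$ built from a capacity term and a variance term. In binary classification, and in the estimation of the minimal sets of the risk in the abstract form of the model, the smallest expected cost achievable at any given distribution is $\Lambda\log(1/\alpha)$, up to a polylogarithmic factor and an additive term $\log(1/\alpha)$. A single adaptive algorithm attains this order at all distributions, up to a constant for small $\alpha$ and up to logarithms and an unavoidable factor $V$ in general. In particular, in this model the disagreement coefficient is a lower bound at every distribution. For an arbitrary loss, the minimal sets can be estimated at polylogarithmic cost if and only if the capacity term is polylogarithmic.

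**Keywords:** active learning, excess risk, capacity function, disagreement coefficient, instance optimality, conditional sampling

## 1. Introduction

Let $(X,Y)$ be a random couple in $S\times T$ with unknown distribution $P$, and let $\Pi$ be the distribution of $X$. Let $\mathcal F$ be a class of loss functions $f:S\times T\to[0,1]$. The **excess risk** and the **$\delta$-minimal sets** are

$$\mathcal E_P(f):=Pf-\inf_{g\in\mathcal F}Pg,\qquad \mathcal F_P(\delta):=\{f\in\mathcal F:\mathcal E_P(f)\le\delta\}.$$

Koltchinskii (2010) considered the following form of **active learning**. Examples $(X_s,Y_s)$ are drawn independently from $P$. Before step $s$, the algorithm chooses a set $A_s\subset S$. If $X_s\in A_s$, the example is **accepted**: the algorithm observes it and pays one unit. Otherwise the algorithm learns only that an example was rejected. The **cost** $\nu$ is the number of examples accepted before stopping. The model covers every sequential sampling rule that discards the points it does not query.

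Two cases are treated in detail in that paper. One is binary classification. The other is the **abstract model**, in which $T$ is a single point, so that the filter acts on the whole observation. The algorithms accept the examples on which the currently plausible functions disagree. They are correct with high probability for every $P$, and their cost adapts to $P$. In classification, the cost is bounded in terms of Alexander's (1987) **capacity function** (see Giné and Koltchinskii (2006)), whose supremum is the **disagreement coefficient** of Hanneke (2007). The paper asks how many accepted examples are needed. It ends by asking whether the generalized coefficient of Beygelzimer, Dasgupta and Langford (2009) can support such a theory beyond classification.

Much of the later work has shown that the disagreement coefficient can be avoided. See Zhang and Chaudhuri (2014), Huang et al. (2015), Hanneke and Yang (2015), Price and Zhou (2023) and Hanneke (2025). Closest to the present paper is Katz-Samuels et al. (2021), where the cost of pool based classification is bounded by the value of an experimental design problem, which can be far smaller than the coefficient. All these methods use unlabeled data or the knowledge of $\Pi$. The known lower bounds involving the coefficient concern either particular algorithms (Hanneke (2014), Gelbhart and El-Yaniv (2019)) or least favorable distributions (Raginsky and Rakhlin (2011), Hanneke and Yang (2015)).

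We determine the cost in Koltchinskii's model at each individual distribution. Let

$$\mathcal H_P(\delta):=\Big\{\frac{f-g}{\delta+\mathcal E_P(f)+\mathcal E_P(g)}:f,g\in\mathcal F\Big\}.$$

For a function $h$ on $S\times T$, write $\bar h(x):=\sup_y|h(x,y)|$. For a class $\mathcal H$ of such functions, define

$$\Gamma(\mathcal H):=\Pi\sup_{h\in\mathcal H}\bar h,\qquad \rho(\mathcal H):=\sup_{\mu}\Big(\Pi\sqrt{\textstyle\sum_h\mu(h)\bar h^2}\Big)^2,\qquad \Lambda(\mathcal H):=2+\Gamma(\mathcal H)+\rho(\mathcal H),$$

where $\mu$ ranges over finitely supported probability measures on $\mathcal H$. For $\mathcal H=\mathcal H_P(\delta)$ we write $\Gamma(\delta),\rho(\delta),\Lambda(\delta)$. The **capacity term** $\Gamma$ is a version of the generalized disagreement coefficient, localized by the excess risk. The **variance term** $\rho$ is, in classification and up to constants, the dual form of the design value $\rho^*$ of Katz-Samuels et al. (2021). Always $\rho\le\Gamma^2$.

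Suppose that $\mathcal F$ has pseudo-dimension $V$. Put $L:=\log(1/\alpha)$ and $J:=\log_2(1/\delta)$. Let $\nu^*_P$ be the infimum of $\mathbb E_P\nu$ over all algorithms that are correct with probability $1-\alpha$ under every distribution, including algorithms designed with $P$ in mind. For binary classification, and for the estimation of minimal sets in the abstract model, we prove that

$$(c\Lambda(\delta)-1)L\ \le\ \nu_P^*\ \le\ C\Lambda(\delta)L\log^3(VL/\delta)\qquad\text{for every }P. \tag{1}$$

We also construct one algorithm that, for any $T$ and without knowledge of $P$, satisfies

$$\mathbb E_P\nu\le C\Lambda(\delta)\big[L+J(V\log\Lambda(\delta)+\log J)\big]\qquad\text{for every }P. \tag{2}$$

No noise condition is involved in these bounds.

They show that the capacity function is intrinsic to the model. A learner that discards the rejected points and is correct for all distributions pays at least a constant times the disagreement coefficient on every classification problem. On the other hand, the capacity is added to the variance term, whereas the bounds for disagreement based algorithms multiply it by a noise term.

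For general prediction losses, the cost of estimating minimal sets lies between $\Gamma$ and $\Gamma^2$, up to $V$ and logarithms. The lower bound in (1) extends to such losses under the conditions stated in Section 2. We make no claims of computational efficiency, and the lower bounds do not apply to learners with free unlabeled data.

Section 2 contains the lower bounds and Section 3 the algorithms. Section 4 specializes the results to classification and discusses other losses.

## 2. Risk Minimization: Lower Bounds on the Number of Active Examples

Throughout, $S$ and $T$ are standard Borel spaces, $\mathcal F$ is countable and the functions $\bar h$ are assumed measurable. We take $\alpha\le1/8$, $\delta_k:=2^{-k}$ and $\delta=\delta_J$ with $J\ge1$. The letters $c,C$ denote positive numerical constants. Algorithms may be randomized. In particular, they can accept an example with a chosen probability $q(X_s)$ by using a random level set of $q$. Sets $A\subset S$ are identified with $A\times T$.

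We consider two problems.

**(M)** Output classes $\hat{\mathcal F}_k$ such that $\mathcal F_P(\delta_k)\subset\hat{\mathcal F}_k\subset\mathcal F_P(8\delta_k)$ for $0\le k\le J$.

**(R)** Output $\hat f\in\mathcal F$ such that $\mathcal E_P(\hat f)\le\delta$.

Problem (M) is the one solved by the algorithms of Koltchinskii (2010). An algorithm is **valid** if, under every distribution, it stops almost surely and its answer is correct with probability at least $1-\alpha$. A solution of (M) at accuracy $\delta/8$ solves (R) at accuracy $\delta$, and $\Lambda(\delta/8)\le64\Lambda(\delta)$. Hence upper bounds are needed only for (M).

Fix $P$ and a valid algorithm with $\bar\nu:=\mathbb E_P\nu<\infty$. Put $A_s:=\emptyset$ after the algorithm stops, and define

$$a_0(x):=\mathbb E_P\sum_{s\ge1}I(x\in A_s),\qquad a(x):=1+\frac{a_0(x)+\bar\nu}{L}.$$

Since $X_s$ is independent of $A_s$, we have $\Pi a_0=\bar\nu$, so that

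$$\Pi a=1+2\bar\nu/L. \tag{3}$$

Let $U_z$ be the unit mass at $z$ and let $c_0:=1/1200$. We call a signed measure $\Delta$ **hidden** if it has one of the forms

$$\Delta=\gamma U_{(x,y)},\quad 0\le\gamma\le c_0/a(x);\qquad\qquad \Delta=\xi P,\quad |\xi|\le\tfrac12,\quad P(a\xi^2)\le c_0.$$

Let $Q_\Delta$ be the probability measure proportional to $P+\Delta$. The total mass of $P+\Delta$ is at most $3/2$. The next lemma is a change of measure argument of the kind used by Chernoff (1959) and Kaufmann, Cappé and Garivier (2016).

**Lemma 1** *If $\Delta$ and $\Delta'$ are hidden, then some answer is correct for both $Q_\Delta$ and $Q_{\Delta'}$.*

**Proof** Let $Q:=Q_\Delta$ and note that $Q\ge P/3$. Define the measure $\chi:=(dP/dQ-1)^2Q$. Consider one step with filter $A$. The Kullback–Leibler divergence between the laws of the observation under $P$ and $Q$ is at most their $\chi^2$-divergence, which equals

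$$\chi(A)+\frac{(P(A)-Q(A))^2}{Q(A^c)}.$$

If $\Pi(A)\le1/2$, then $Q(A^c)\ge1/6$, and by the Cauchy–Schwarz inequality this expression is at most $7\chi(A)$. If $\Pi(A)>1/2$, it is at most $\chi(S)\le2\Pi(A)\chi(S)$. By the chain rule, the divergence $K$ between the laws of the whole run satisfies

$$K\le7\int(a_0+\bar\nu)\,d\chi.$$

If $\Delta=\gamma U_{(x,y)}$, then $\chi\le2\gamma^2P+\gamma U_{(x,y)}$. The integral is then at most

$$4\gamma^2\bar\nu+\gamma(a_0(x)+\bar\nu)\le3c_0L.$$

If $\Delta=\xi P$, then

$$\chi=\frac{(\xi-P\xi)^2}{(1+\xi)(1+P\xi)}P\le8(\xi^2+P\xi^2)P,$$

and the integral is at most $24P((a_0+\bar\nu)\xi^2)\le24c_0L$. In both cases $K<L/6$.

Let $E$ be the event that the answer is wrong for $Q$. It has probability at most $\alpha$ under $Q$. If it had probability at least $1/2$ under $P$, we would get $K\ge L/2-\log2\ge L/6$. So its probability under $P$ is less than $1/2$. The same holds for $Q_{\Delta'}$, and the claim follows. ■

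The variance term requires a condition.

**(N)** For some $K_2\ge1$ and all $f,g\in\mathcal F$,

$$\sup_y(f-g)^2(X,y)\le K_2\,\mathbb E\big[(f-g)^2(X,Y)\,\big|\,X\big]\quad\text{a.s.}$$

In the abstract model and in binary classification, (N) holds for every $P$ with $K_2=1$.

**Theorem 2** *Every valid algorithm for (M) satisfies, for every $P$,*

$$\mathbb E_P\nu\ge(c\Gamma(\delta)-1)L.$$

*If (N) holds at $P$, then also $\mathbb E_P\nu\ge(c\Lambda(\delta)/K_2-1)L$.*

**Proof** We may assume $\bar\nu<\infty$. Let $\Delta$ be hidden and $Q:=Q_\Delta$. Lemma 1 with $\Delta'=0$ gives $\mathcal F_P(\delta_k)\subset\mathcal F_Q(8\delta_k)$ for all $k\le J$. Hence $\mathcal E_Q(f)\le16(\delta\vee\mathcal E_P(f))$ for all $f$. For $h\in\mathcal H_P(\delta)$, this implies $|Qh|\le16$. Since $|Ph|\le1$,

$$|\Delta h|\le\tfrac32|Qh|+|Ph|\le25.$$

Taking $\Delta=(c_0/a(x))U_{(x,y)}$, we obtain

$$\bar h(x)\le C_0a(x)\quad\text{for all }x,\qquad C_0:=25/c_0. \tag{4}$$

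Next let $v:=P(h^2/a)$, and take $\xi:=\lambda h/a$ with $\lambda:=\min\{1/(2C_0),\sqrt{c_0/v}\}$. By (4), $\xi P$ is hidden. Thus $\lambda v\le25$, which gives

$$P(h^2/a)\le C. \tag{5}$$

By (4), $\Gamma(\delta)\le C_0\Pi a$. Under (N), the Cauchy–Schwarz inequality and (5) give, for every $\mu$,

$$\Big(\Pi\sqrt{\textstyle\sum_h\mu(h)\bar h^2}\Big)^2\le\Pi a\cdot\sup_h\Pi(\bar h^2/a)\le CK_2\,\Pi a. \tag{6}$$

It remains to use (3). ■

Inequality (4) explains why the capacity is necessary. Any single point of disagreement might carry an atom that changes the answer. A learner that does not see the rejected points can exclude this only by keeping that point in its filter long enough.

For problem (R), we need the loss to penalize every compromise between two predictions.

**(S)** For some $K_1\ge1$, all $f,g\in\mathcal F$ and all $x$, there are $y,y'\in T$ such that, for all $u\in\mathcal F$,

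$$\max\big\{(u-f)(x,y),\,(u-g)(x,y')\big\}\ge K_1^{-1}\,\overline{(f-g)}(x).$$

For the binary loss, (S) holds with $K_1=1$: take for $y,y'$ the two predicted labels.

**Theorem 3** *Under (S), every valid algorithm for (R) satisfies, for every $P$,*

$$\mathbb E_P\nu\ge(c\Gamma(\delta)/K_1-1)L.$$

*If (N) holds at $P$, then also $\mathbb E_P\nu\ge(c\Lambda(\delta)/(K_1K_2)-1)L$.*

**Proof** Fix $f,g\in\mathcal F$, and put $\sigma:=\delta+\mathcal E_P(f)+\mathcal E_P(g)$ and $h:=(f-g)/\sigma$. For hidden $\Delta,\Delta'$, Lemma 1 provides $u\in\mathcal F$ such that

$$(P+\Delta)(u-f)\le\tfrac32\delta,\qquad (P+\Delta')(u-g)\le\tfrac32\delta.$$

Since $P(u-f)\ge-\mathcal E_P(f)$ and $P(u-g)\ge-\mathcal E_P(g)$,

$$\Delta(u-f)\le\tfrac32\sigma,\qquad\Delta'(u-g)\le\tfrac32\sigma. \tag{7}$$

First take atoms of mass $c_0/a(x)$ at the two points provided by (S). Then (7) gives $\bar h(x)\le C'K_1a(x)$ with $C':=3/(2c_0)$.

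Next take $\Delta:=-\xi P$ and $\Delta':=\xi P$, where

$$\xi:=\lambda h/a,\qquad v:=P(h^2/a),\qquad\lambda:=\min\{1/(2C'K_1),\sqrt{c_0/v}\}.$$

When the inequalities (7) are added, $u$ cancels and we get $\lambda v\le3$. Hence $v\le CK_1$. Thus (4) and (5) hold with an extra factor $K_1$, and the proof ends as before. ■

**Remark.** The proof uses only two facts about the output $u$: the inequality in (S), and $Pu\ge\inf_{\mathcal F}Pf$. So, if the class contains the Bayes classifier of $P$, the bound also applies to algorithms that output arbitrary classifiers.

**Remark.** Condition (S) cannot simply be dropped. In the abstract model, let $\mathcal F$ consist of the indicators of the points of $\{1,\dots,N\}$, let $P$ be uniform on $\{2,\dots,N\}$, and let $\delta\le1/N$. Then $\Gamma(\delta)\ge(N-1)/2$. Yet using the filter $\{1\}$ for $\lceil\delta^{-1}\log(2/\alpha)\rceil$ steps certifies a solution of (R) at no cost.

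## 3. Sequential Active Learning

From now on, $\mathcal F$ has pseudo-dimension at most $V$, where $1\le V<\infty$. We first show that the lower bound is attained, with only logarithmic dependence on $V$, by a valid algorithm designed for a given $P$. This algorithm tests whether the stream comes from $P$. The idea of sampling a few points and measuring each of them accurately comes from identity testing with conditional samples (Canonne, Ron and Servedio (2015), Falahatgar et al. (2015)).

We use the fact that a countable, uniformly bounded class of finite pseudo-dimension has finite $L_1(\Pi)$-bracketing numbers for every $\Pi$ (Adams and Nobel (2012), van Handel (2013)).

**Theorem 4** *Suppose that $T$ has at most two points. For every $P$, there is a valid algorithm for (M) with*

$$\mathbb E_P\nu\le C\Lambda(\delta)L\log^3(VL/\delta).$$

**Proof** Write $\mathcal H:=\mathcal H_P(\delta)$ and $\Lambda:=\Lambda(\delta)$. Note that $\bar h\le1/\delta$ on $\mathcal H$, so $\Lambda\le4/\delta^2$.

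*Step 1: a design.* Let $v$ maximize the continuous concave functional $\Pi\sqrt{1+v}$ over the closed convex hull of $\{\bar h^2:h\in\mathcal H\}$ in $L_2(\Pi)$, which is weakly compact. Choose a version with $0\le v\le\delta^{-2}$ and put $\psi:=\sqrt{1+v}$. Then $\Pi\psi\le1+\sqrt{\rho(\delta)}$. Differentiating in the direction $\bar h^2-v$ gives

$$\Pi(\bar h^2/\psi)\le\Pi(v/\psi)\le\Pi\psi.$$

Thus the bounded function $a_1:=\sup_h\bar h+\psi\,\Pi\psi$ satisfies

$$a_1\ge1\vee\bar h,\qquad\Pi(\bar h^2/a_1)\le1,\qquad\Pi a_1\le2\Lambda.$$

Given a finite partition $\{S_i\}$ of $S$, let $h^+$ and $h^-$ be the supremum and the infimum of $h$ on each cell $S_i\times\{y\}$. Choose the partition so that $a_1$ varies by at most $1$ on each $S_i$ and $P(h^+-h^-)\le0.01$ for all $h\in\mathcal H$. For the second property, it suffices to take finitely many small brackets for the functions $f(\cdot,y)$ and make their endpoints nearly constant on each $S_i$.

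Let $a$ be equal on $S_i$ to $a_i:=\sup_{S_i}a_1$. Then

$$|h^\pm|\le a,\qquad P\big((h^\pm)^2/a\big)\le1+2P(h^+-h^-)\le2,\qquad B:=\Pi a\le3\Lambda.$$

*Step 2: reduction to testing.* Let $Q$ be the true distribution of the stream. Let $p_{iy},q_{iy}$ be the masses of $S_i\times\{y\}$ under $P,Q$, and let $p_i,q_i$ be the masses of $S_i$. Put

$$\chi_{iy}:=\frac{(p_{iy}-q_{iy})^2}{p_{iy}+q_{iy}},\qquad\chi_i:=\sum_y\chi_{iy}\le p_i+q_i,\qquad H:=\sum_ia_i\chi_i.$$

Since $|p_{iy}-q_{iy}|\le\sqrt{2p_{iy}\chi_{iy}}+\chi_{iy}$, we have $|(Q-P)h^\pm|\le2\sqrt H+H$.

If $H\le10^{-3}$, it follows that $|(Q-P)h|\le0.1$ on $\mathcal H$. Hence

$$0.9\,\mathcal E_P(f)-0.1\delta\le\mathcal E_Q(f)\le1.1\,\mathcal E_P(f)+0.1\delta,$$

and the answer $\hat{\mathcal F}_k:=\mathcal F_P(2\delta_k)$ is correct for $Q$.

The algorithm gives this answer unless the test below raises an alarm. After an alarm, it accepts $n:=\lceil C(V+L)/\delta^2\rceil$ fresh examples and outputs the empirical $2\delta_k$-minimal sets. By the uniform deviation bound for classes of pseudo-dimension $V$, that answer is correct with probability at least $1-\alpha/2$.

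*Step 3: the test.* Let $t:=C\log(VL/\delta)$. A **check** of cell $i$ at level $j$ raises an alarm if $p_i=0$. Otherwise it uses the filter $S_i$ for $m:=\lceil64\cdot2^jt/p_i\rceil$ steps, counts the accepted examples $N_y$ with response $y$, and raises an alarm if

$$|N_y-mp_{iy}|>\sqrt{2mp_{iy}t}+t\quad\text{for some }y.$$

Under $P$, its expected cost is at most $65\cdot2^jt$. By Bernstein's inequality, its alarm probability under $P$ is at most $4e^{-t}$.

Let $I_j:=\{i:\chi_i\ge2^{-j}(p_i+q_i)\}$. If $i\in I_j$ and $p_i>0$, then $m\chi_{iy}\ge32t$ for some $y$. For this $y$,

$$m|p_{iy}-q_{iy}|>2\sqrt{m(p_{iy}+q_{iy})t}+2t.$$

So, under $Q$, a check of a cell of $I_j$ at level $j$ raises an alarm with probability at least $1/2$.

Let $j_0:=\lceil\log_2(8000B)\rceil$ and $b_j:=C(j_0+1)L2^{-j}$. For each $j=0,\dots,j_0$, run $\lceil b_j\max a\rceil$ steps with acceptance probability $a/\max a$. Do this once on the real stream and once, free of charge, on a simulated stream from $P$. For every example so selected, check its cell at level $j$ with fresh data.

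*Step 4: validity and cost.* Suppose $H>10^{-3}$. If $i\notin I_{j_0}$, then $(p_i-q_i)^2\le\chi_i(p_i+q_i)\le(p_i+q_i)^2/4$, so $q_i\le3p_i$. These cells contribute at most $4B2^{-j_0}\le1/2000$ to $H$. Grouping the other cells by the least $j$ for which $i\in I_j$, we find a $j\le j_0$ with

$$2^{1-j}\sum_{i\in I_j}a_i(p_i+q_i)\ge\frac1{2000(j_0+1)}.$$

The probability of no alarm is therefore at most

$$\exp\Big\{-\tfrac12b_j\sum_{i\in I_j}a_i(p_i+q_i)\Big\}\le\alpha/2.$$

This proves validity.

Under $P$, the expected number of checks at level $j$ is at most $2(b_jB+1)$. So the expected cost of the test is at most $C(j_0+1)^2BLt$, and the probability of an alarm is at most $C(j_0+1)BLe^{-t}\le1/n$. Since $j_0\le C\log(2/\delta)$, the result follows. ■

We now construct an algorithm that does not know $P$. Acceptance probabilities of the square root form found in Step 1 were used by Huang et al. (2015), who compute them from unlabeled data. Here they have to be learned from the accepted examples alone. We do this with multiplicative weights (Littlestone and Warmuth (1994)) that track the variance accumulated by each function. A preliminary sample, whose cost is controlled by the capacity term, reduces the class to a finite one.

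Call $\mathcal H$ **admissible** if it is a union of at most $J$ **pieces** of the form $\{(f-f_0)/\sigma:f\in\mathcal F'\}$, where $\mathcal F'\subset\mathcal F$, $f_0\in\mathcal F$ and $\sigma\ge\delta$. The following subroutine takes an admissible class, an integer budget $B\ge2$ and a number $t\ge1$. It uses the notation

$$F:=1\vee\sup_{h\in\mathcal H}\bar h,\quad D:=\lceil C_1(V\log B+\log J+t)\rceil,\quad m:=BD,\quad n_0:=\frac{2B}\delta,\quad\varepsilon:=\frac1{288B}.$$

**Algorithm 1**

1. Accept with probability $\delta F(x)$ until $m$ examples $Z_1,\dots,Z_m$ have been accepted. If this takes at most $D/(2\delta)$ steps, **fail**.
2. In each piece, choose a maximal $\varepsilon$-separated set for the distance $m^{-1}\sum_i(|h-h'|/F)(Z_i)$. Let $\mathcal N$ be the union of these sets. Let $h^\circ$ be a nearest chosen element in the piece of $h$.
3. Set $w(h):=1$ and $\Sigma(h):=0$ for $h\in\mathcal N$. Repeat $96Dn_0$ times:
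   - let $a(x):=F(x)+\big(B\sum_{\mathcal N}w(h)\bar h^2(x)\big/\sum_{\mathcal N}w(h)\big)^{1/2}$;
   - accept the next example $(X,Y)$ with probability $a(X)/n_0$;
   - if it is accepted, then for all $h\in\mathcal N$ add $h(X,Y)/a(X)$ to $\Sigma(h)$ and multiply $w(h)$ by $1+\bar h^2(X)/a^2(X)$;
   - if $m$ examples have been accepted in this loop, **fail**.
4. Return $\hat Ph:=\Sigma(h^\circ)/(96D)$ for $h\in\mathcal H$.

Since $F\le1/\delta$ and $a\le n_0$, the acceptance probabilities are at most $1$.

**Proposition 5** *There are numerical constants $C_1,C_2$ such that, for every $P$, Algorithm 1 accepts at most $2BD$ examples and has the following properties.*

*(i) The probability that it does not fail and $\sup_{h\in\mathcal H}|\hat Ph-Ph|>1/12$ is at most $e^{-t}$.*

*(ii) If $B\ge C_2\Lambda(\mathcal H)$, it fails with probability at most $e^{-t}$.*

**Proof** We use two standard facts about a class $\mathcal U$ of $[-1,1]$-valued functions of pseudo-dimension at most $V$. First, its $\varepsilon$-packing numbers in $L_1$ of any probability measure are at most $(C/\varepsilon)^V$ (Haussler (1995)). Second, the relative deviation inequality of Haussler (1992) then shows that the empirical measure $Q_m$ of an i.i.d. sample from $Q$ satisfies

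$$Q|u-u'|\le2Q_m|u-u'|+\varepsilon\quad\text{for all }u,u'\in\mathcal U \tag{8}$$

with probability at least $1-(C/\varepsilon)^{2V}e^{-m\varepsilon/C}$.

For each piece, the functions $h/F$ form such a class. In particular, $|\mathcal N|\le J(CB)^V\le e^{D/2}$ for large $C_1$.

(i) The number of acceptances in the first $D/(2\delta)$ steps is binomial with mean $D\,\Pi F/2$. If $\Pi F>4B$, this mean exceeds $2m$, and the algorithm fails with probability at least $1-e^{-m/4}$. So assume $\Pi F\le4B$.

The examples $Z_i$ are i.i.d. from $Q:=FP/\Pi F$. By (8), outside an event of probability $J(CB)^{2V}e^{-cD}$,

$$P|h-h^\circ|\le3\varepsilon\,\Pi F\le1/24\quad\text{for all }h\in\mathcal H. \tag{9}$$

For the analysis, let the loop run to its end even after a failure. Fix $h\in\mathcal N$ and let $\xi_s$ be the increment of $\Sigma(h)$ at step $s$. Then $|\xi_s|\le1$, and the conditional mean of $\xi_s$ given the past is $Ph/n_0$. Therefore

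$$\mathbb E\prod_s(1\pm\xi_s/2)\le\exp\{\pm48D\,Ph\}.$$

We have $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. By Markov's inequality, outside an event of probability $2|\mathcal N|e^{-D}$,

$$|\Sigma(h)-96D\,Ph|\le2D+\tfrac12\sum_s\xi_s^2\quad\text{for all }h\in\mathcal N. \tag{10}$$

The weights control the last sum deterministically. By the definition of $a$, each acceptance multiplies $\sum_{\mathcal N}w$ by at most $1+1/B$. If the algorithm does not fail, there are at most $BD$ acceptances, so $w(h)\le|\mathcal N|e^D\le e^{2D}$. On the other hand, $\log(1+u)\ge u\log2$ on $[0,1]$, so

$$\log w(h)\ge(\log2)\sum_s\xi_s^2.$$

Thus $\sum_s\xi_s^2\le3D$, and (10) gives $|\Sigma(h)/(96D)-Ph|\le1/24$ on $\mathcal N$. Together with (9), this proves (i) for large $C_1$.

(ii) Take $C_2:=384^2$. Then $\Pi F\le B$, so the binomial mean in the first step is at most $m/2$. In the loop, whatever the weights are, $\Pi a\le\Pi F+\sqrt{B\rho(\mathcal H)}$. The number of acceptances is therefore stochastically dominated by a binomial variable with mean at most

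$$96D\big(\Pi F+\sqrt{B\rho(\mathcal H)}\big)\le m/2.$$

By Chernoff's bound, each of the two failures has probability at most $e^{-m/6}$. ■

The adaptive algorithm constructs the minimal sets at constant confidence and then verifies all the scales at once at confidence $1-\alpha$. The separation of exploration from verification is familiar in bandit problems (Karnin (2016)).

**Algorithm 2**

For $i=1,2,\dots$, set $B:=2^i$ and make the following attempt. Pass to the next $i$ as soon as a call of Algorithm 1 fails.

1. Set $\hat{\mathcal F}_0:=\mathcal F$. For $k=0,\dots,J-1$:
   - choose $f_k\in\hat{\mathcal F}_k$ and let $\mathcal H_k:=\{(f-f_k)/\delta_k:f\in\hat{\mathcal F}_k\}$;
   - run Algorithm 1 on $\mathcal H_k$ with $t=\log(16J)$, and let $\hat R_k(f)$ be the estimate for $(f-f_k)/\delta_k$;
   - set $\hat{\mathcal F}_{k+1}:=\{f\in\hat{\mathcal F}_k:\hat R_k(f)\le\min\hat R_k+1\}$.
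2. Run Algorithm 1 on $\bigcup_k\mathcal H_k$ with $t=\log(2i^2/\alpha)$.
3. If every new estimate is within $1/6$ of the corresponding old one, output $\hat{\mathcal F}_0,\dots,\hat{\mathcal F}_J$ and stop.

**Theorem 6** *For an arbitrary response space $T$, Algorithm 2 is valid for (M) and satisfies (2).*

**Proof** We first prove a deterministic statement. Suppose that the estimates $\hat R_l$, $l<k$, have error at most $1/4$. Then

$$\mathcal F_P(\delta_k)\subset\hat{\mathcal F}_k\subset\mathcal F_P(3\delta_k). \tag{11}$$

This is clear for $k=0$. If it holds for $k$, the infimum of the risk over $\hat{\mathcal F}_k$ equals its infimum over $\mathcal F$. Hence, if $\hat R_k$ has error at most $1/4$,

$$\big|\hat R_k(f)-\min\hat R_k-\mathcal E_P(f)/\delta_k\big|\le\tfrac12,\qquad f\in\hat{\mathcal F}_k,$$

which gives (11) for $k+1$.

By Proposition 5(i), with probability at least $1-\sum_i\alpha/(2i^2)\ge1-\alpha$, every verification call either fails or has error at most $1/12$. On this event, the algorithm can stop only if all the $\hat R_k$ have error at most $1/12+1/6=1/4$. Its answer is then correct by (11).

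We turn to the cost. Under (11), we have $\delta+\mathcal E_P(f)+\mathcal E_P(f_k)\le7\delta_k$ for $f\in\hat{\mathcal F}_k$. So, as long as the earlier calls of an attempt were accurate, the class in the next call satisfies $\Lambda(\mathcal H)\le49\Lambda(\delta)$.

Let $i_0$ be the least $i$ with $2^i\ge49C_2\Lambda(\delta)$. For $i\ge i_0$, Proposition 5 shows that all calls of attempt $i$ return estimates with error at most $1/12$, with conditional probability at least

$$1-\frac{2J}{16J}-\alpha\ge\frac34.$$

In that case the algorithm stops. Hence it stops almost surely, and attempt $i$ is reached with probability at most $4^{-(i-i_0)_+}$. The cost of attempt $i$ never exceeds

$$C2^i\big[L+J(Vi+\log J)\big].$$

Summing over $i$ gives (2). ■

Theorems 2–4 prove (1). In the two cases covered by (1), Algorithm 2 has expected cost at most $C(\nu_P^*+L)$ whenever $L\ge J(V\log\Lambda(\delta)+\log J)$. For general losses, the inequality $\rho\le\Gamma^2$ gives a criterion for exponential rates.

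**Corollary 7** *Fix $\alpha\le1/8$, a loss class of finite pseudo-dimension and a distribution $P$. Problem (M) admits valid algorithms whose expected cost at $P$ is bounded by a power of $\log(1/\delta)$ as $\delta\to0$ if and only if $\Gamma(\delta)$ is bounded by such a power. Under (S), the same is true of problem (R).*

**Remark.** At fixed confidence, the factor $V$ in (2) cannot be avoided. In binary classification, for large $V$ and small $\delta$, every valid algorithm has expected cost at least $cV/\delta^2$ at some distribution (Beygelzimer, Dasgupta and Langford (2009), together with Markov's inequality). On the other hand, always $\Lambda(\delta)\le4/\delta^2$. By Theorem 4, the worst case price of not knowing $P$ is therefore $V$, up to logarithms.

## 4. Active Learning in Binary Classification

Let $T=\{-1,1\}$, let $\mathcal G$ be a countable class of classifiers of VC-dimension $V$, and let $\mathcal F$ be its binary loss class. Conditions (S) and (N) hold with $K_1=K_2=1$. So (1) and (2) apply to both problems: up to logarithms, estimating all the minimal sets costs no more than finding one good classifier.

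Suppose that the risk attains its minimum over $\mathcal G$ at $g_*$, and write $\mathcal E(g)$ for the excess risk. Let $A(u)$ be the set of points at which two classifiers with excess risk at most $u$ disagree. The capacity function and the disagreement coefficient are

$$\tau(u):=\frac{\Pi\{x:\exists g\in\mathcal G,\ \Pi(g\ne g_*)\le u,\ g(x)\ne g_*(x)\}}u,\qquad\theta(\delta):=1\vee\sup_{u\ge\delta}\tau(u).$$

**Corollary 8** *For every such $P$,*

$$\Gamma(\delta)=\int_0^\infty\frac{\Pi(A(u))}{(\delta+u)^2}\,du.$$

*Every valid algorithm for (R) satisfies $\mathbb E_P\nu\ge(c\,\theta(\delta)-1)\log(1/\alpha)$.*

**Proof** Let $r(x):=\inf\{\mathcal E(g):g(x)\ne g_*(x)\}$. The envelope of $\mathcal H_P(\delta)$ is $1/(\delta+r)$, and $\{r<u\}\subset A(u)\subset\{r\le u\}$. The formula follows by Fubini's theorem.

Since $\mathcal E(g)\le\Pi(g\ne g_*)$, we have $\Pi(A(u))\ge u\tau(u)$. Hence $\Gamma(\delta)\ge\Pi(A(u))/(\delta+u)\ge\tau(u)/2$ for $u\ge\delta$. Now apply Theorem 3. ■

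**Remark.** The weaker bound with $\Pi(A(\delta))/\delta$ in place of $\theta(\delta)$ needs only atoms of mass $5\delta$ in the proof of Theorem 3. It therefore holds for any algorithm, for instance one with a fixed budget, that is required to be correct only under contaminations of $P$ of size $5\delta$.

We next bound $\Lambda$ under the usual noise conditions. Let $\eta(x):=\mathbb E(Y|X=x)$.

**Corollary 9** *Suppose that $g_*$ is the Bayes classifier. If $b\in(0,1]$ satisfies $b\,\Pi(|\eta|<b)\le\delta$, then*

$$\Lambda(\delta)\le2+3\int\frac{d\Pi}{(|\eta|\vee b)(\delta+r)}. \tag{12}$$

*(i) Under Massart's condition $|\eta|\ge b$,*

$$\theta(\delta)/2\le\Lambda(\delta)\le Cb^{-2}\theta(\delta)\log(2/\delta).$$

*(ii) Under Tsybakov's condition $\Pi(|\eta|\le t)\le B_0t^\gamma$ for all $t>0$, with $\kappa:=1+1/\gamma$ and a constant $K$ depending on $B_0$ and $\gamma$,*

$$\Lambda(\delta)\le K\delta^{-2+2/\kappa}\times\begin{cases}\theta(\delta)^{2-\kappa},&1<\kappa<2,\\ \log(2/\delta),&\kappa=2,\\ 1,&\kappa>2.\end{cases}$$

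**Proof** Let $a$ be the integrand in (12), and let $h_g:=I(g\ne g_*)/(\delta+\mathcal E(g))$. We have $\mathcal E(g)=\int_{g\ne g_*}|\eta|\,d\Pi$, and $r\le\mathcal E(g)$ on $\{g\ne g_*\}$. Therefore

$$\Pi(h_g^2/a)\le\frac1{\delta+\mathcal E(g)}\int_{g\ne g_*}(|\eta|\vee b)\,d\Pi\le1.$$

Every $h\in\mathcal H_P(\delta)$ satisfies $\bar h^2\le h_g^2+h_{g'}^2$ for some $g,g'$. The first inequality in (6) then gives $\rho(\delta)\le2\Pi a$. Also $\Gamma(\delta)\le\Pi a$, and (12) follows.

By Fubini's theorem,

$$\Pi a=\int_0^\infty\frac{W(A(u))}{(\delta+u)^2}\,du,\qquad W(A):=\int_A\frac{d\Pi}{|\eta|\vee b}.$$

Under Massart's condition, $W(A)\le\Pi(A)/b$ and $\Pi(A(u))\le\min\{1,\theta(\delta)(\delta+u)/b\}$. This gives the upper bound in (i). The lower bound was obtained in the proof of Corollary 8.

Under Tsybakov's condition, take $b:=(\delta/B_0)^{1/(1+\gamma)}$. Then

$$W(A)\le\Pi(A)+\int_b^1\min\{\Pi(A),B_0t^\gamma\}\,\frac{dt}{t^2}.$$

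This is at most $K\,\Pi(A)^{2-\kappa}$ if $\kappa<2$, at most $K\log(2/\delta)$ if $\kappa=2$, and at most $K\delta^{-1+2/\kappa}$ if $\kappa>2$. In the first case, we also use the standard inequality $\Pi(g\ne g_*)\le K\mathcal E(g)^{1/\kappa}$, which gives $\Pi(A(u))\le K\theta(\delta)(\delta+u)^{1/\kappa}$. Integration over $u$ proves (ii). ■

Under Massart's condition, Koltchinskii's algorithm is thus optimal among valid algorithms at every distribution, up to $V$, the noise level and logarithms. Under Tsybakov's condition, the bounds for disagreement based algorithms are linear in $\theta$. For Algorithm 2 the dependence is sublinear, and it disappears when $\kappa\ge2$. In that range, the exponent is the minimax one of Hanneke and Yang (2015). It is attained here without unlabeled data and without knowledge of the noise parameters.

**Remark.** Conditions (S) and (N) also hold for other common losses, rescaled to take values in $[0,1]$. Let the predictions lie in $[-1,1]$.

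- Consider a margin loss $\phi(yu)$, $y=\pm1$, with $-\phi'$ between $\beta/K$ and $\beta>0$ on $[-1,1]$. The hinge and logistic losses are examples. Then (S) holds with $K_1=2K$, and (N) holds for every $P$ with $K_2=K^2$.
- Consider the quadratic loss with $T=[-2,2]$. Then (S) holds with $K_1=6$. If $\operatorname{Var}(Y|X)\ge s^2>0$, then (N) holds with $K_2=9/s^2$.

To check (S), take for $y,y'$ the two extreme responses and compare the third prediction with the midpoint of the given two. In these problems, Theorem 3 matches the term $\Lambda(\delta)L$ of (2) up to the constants $K_1,K_2$ and the additive term $L$.

**Remark.** Koltchinskii (2010) suggests density level sets as a possible application of the abstract model. Let $P$ have a bounded density $p$ with respect to a known probability measure $M$, and let $C_*:=\{p>\lambda\}$ belong to a countable VC-class $\mathcal C$. The losses

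$$f_C:=\frac{1-I_C+\lambda M(C)}{1+\lambda},\qquad C\in\mathcal C,$$

have finite pseudo-dimension, and $C_*$ minimizes the risk. Suppose that, for some $\kappa>1$, the union of the sets $C\triangle C_*$ with $\mathcal E_P(f_C)\le u$ has $M$-measure $O(u^{1/\kappa})$. Since $|f_C-f_{C_*}|\le I_{C\triangle C_*}+M(C\triangle C_*)$, the computation in Corollary 8 gives $\Gamma(\delta)=O(\delta^{-1+1/\kappa})$. Algorithm 2 then has expected cost $O(\delta^{-2+2/\kappa})$ up to logarithms, without knowing $\kappa$.
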